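# On Justified Updates and Finite Conjectures in Iterative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Kötzing, Ma and Stephan proved that iterative learners can be made decisive, cautious and weakly monotone. We prove a stronger normal form. Every iterative learner can be made to justify each change of its conjectured language by an observed datum which refutes the old conjecture and belongs to all later ones. The only exception is that a finite conjecture may be enlarged, and this never happens twice in succession. The exception is necessary: semantic conservativeness restricts iterative learning, and the number of exceptions gives a strict hierarchy. No exception is needed for classes of infinite languages, or for classes which are iteratively learnable with uniformly recursive hypotheses.

## 1 Introduction

Inductive inference studies algorithms which identify a recursively enumerable language from a listing of its members. In the model of Gold [Gol67], the learner reads such a listing, called a *text*, and proposes a grammar after each entry. It succeeds if its proposals settle on one grammar for the language. An *iterative* learner [Wie76] must compute each proposal from the preceding proposal and the current entry alone. It can code data into its grammars, but convergence forces it to stop doing so eventually.

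One would like the changes which a learner makes along the way to be well motivated. Common requirements are that the learner

- never leaves the target language once it has conjectured it (non-U-shapedness) [BCMSW08],
- never comes back to a language it has left (decisiveness) [OSW82],
- never moves to a proper subset of an earlier conjecture (caution) [OSW86],
- discards no element of a conjecture which still contains all the data (weak monotonicity) [Jan91], or
- keeps such a conjecture unchanged, either as a grammar (conservativeness) [Ang80] or as a set (semantic conservativeness) [GJS13].

Case and Moelius [CM08] proved that non-U-shapedness costs iterative learners no learning power. The main theorem of Jain, Kötzing, Ma and Stephan [JKMS16, Theorem 10] extends this to decisiveness, caution and weak monotonicity. Kötzing and Seidel [KS20] carried these equalities over to learners which use finitely many memory states.

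For other memory models there are stronger, *witness-based* normal forms, in which every change is justified by a datum [KS16, KSS17, DK20]. Their syntactic version is unavailable for iterative learning, since even conservativeness is restrictive there [CK10, JKMS16]. On the semantic side, the proof in [JKMS16] shows that each change either has a refuting datum or enlarges the conjecture. It does not limit which conjectures are enlarged without reason, or how often. This leaves two questions: (a) how far can unjustified changes be eliminated, and (b) can iterative learners always be semantically conservative?

We answer (a) by the following strengthening of [JKMS16, Theorem 10], which is Theorem 11 below.

> Every iteratively learnable class has an iterative learner for which each change of the conjectured set either is witnessed by an observed datum that lies outside the old conjecture and inside all later ones, or replaces a *finite* set by a superset. No two consecutive changes are unwitnessed. A mind change bound for the original learner also bounds the number of unwitnessed changes.

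Such a learner is decisive, cautious and weakly monotone. In addition, it never gives up an infinite language before the data refute it.

The answer to (b) is negative, and the counterexample matches the exception in the normal form. For every $n$ there is an iteratively learnable class on which each iterative learner must, on some text, give up $n$ unrefuted *finite* conjectures (Theorem 3). The proof also shows that our bound in terms of mind changes is optimal up to a factor of three and an additive constant. Figure 1 gives the resulting position of semantic conservativeness in the map of [JKMS16].

```
  no restriction = AWit = SemConsv_∞ = Dec = Caut = WMon = NUSh
                    /                         \
               SemConsv                       Mon
              /        \                      /
 Consv = SDec = SNUSh   \_______ SMon _______/
```

**Fig. 1.** Restrictions on iterative learning. Lines are proper inclusions, read upwards; only the inclusions they imply hold. The positions of **AWit** (the normal form above), $\mathbf{SemConsv}_\infty$ and **SemConsv** are determined here. The rest, including the strong variants **SDec** and **SNUSh**, is from [JKMS16].

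Sections 2 and 3 fix notation and learning criteria. Section 4 proves the separation and the normal form. Section 5 gives two settings in which the exception disappears, and Section 6 shows that even there the results cannot be made syntactic.

## 2 Mathematical Preliminaries

We use the standard notions of recursion theory [Rog67]. The $e$-th recursively enumerable (r.e.) subset of $\mathbb N=\{0,1,\ldots\}$ in a fixed acceptable numbering is $W_e$. The symbol $\subset$ means proper inclusion, $\downarrow$ indicates a convergent computation, and $\max\emptyset=-1$. Tuples are coded by iterating Cantor's pairing function $\langle\cdot,\cdot\rangle$, so a code is at least as large as each of its components.

Finite sequences have entries in $\mathbb N\cup\{\#\}$, where $\#$ is a pause. We write $\emptyset$ for the empty sequence, $\diamond$ for concatenation, $\sigma\subseteq\tau$ if $\sigma$ is a prefix of $\tau$, and $\mathrm{content}(\sigma)$ for the set of numbers in $\sigma$. A sequence is *simple* if it has neither pauses nor repetitions. We fix an effective bijective coding of finite sequences with $\mathrm{code}(\sigma)\ge\max\mathrm{content}(\sigma)$.

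## 3 Learning Criteria

A *text* for a language $L$ is an infinite sequence $T$ with content $L$. Its prefix of length $n$ is $T[n]$. An *iterative learner* $M$ consists of an initial conjecture $M^*(\emptyset)$ and a partial recursive update function, and we put $M^*(\sigma\diamond x)=M(M^*(\sigma),x)$. An abstention symbol ? is treated as an index of the empty set. A *mind change* is a change of the index.

The learner $M$ *learns* $L$ if, on every text $T$ for $L$, all $M^*(T[n])$ are defined and they converge to an index of $L$. In particular, $M^*$ is then defined on all sequences with content in $L$. We write **TxtItEx** for the collection of classes which have an iterative learner. We write $\mathbf{TxtIt}\delta\mathbf{Ex}$ if the learner must also obey the restriction $\delta$ on all texts for members of the class. Juxtaposition of restrictions means conjunction.

Conjectures may refer to any uniformly r.e. *hypothesis space* $(H_q)_{q\in\mathbb N}$. By padding there is a strictly increasing recursive $g$ with $W_{g(q)}=H_q$. Translating along $g$ preserves the conjectured sets, the mind changes and totality. We may therefore specify a learner by finitely coded states, an update rule, and a uniformly r.e. set for each state.

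Fix a learner and a text $T$, and let $V_i$ be the set conjectured on $T[i]$. The following conditions are required for all $i\le j\le k$.

| Restriction | Condition |
|---|---|
| **Dec** | if $V_i=V_k$, then $V_j=V_i$ |
| **NUSh** | if $V_i=V_k=\mathrm{content}(T)$, then $V_j=V_i$ |
| **Caut** | $V_j$ is not a proper subset of $V_i$ |
| **SMon** | $V_i\subseteq V_j$ |
| **Mon** | $V_i\cap\mathrm{content}(T)\subseteq V_j$ |
| **WMon** | if $\mathrm{content}(T[j])\subseteq V_i$, then $V_i\subseteq V_j$ |
| **SemConsv** | if $\mathrm{content}(T[j])\subseteq V_i$, then $V_j=V_i$ |

The restrictions **SDec**, **SNUSh** and **Consv** arise from **Dec**, **NUSh** and **SemConsv** by requiring equal indices in the conclusion.

**Definition 1.** Step $i$ is a *revision* of $V_i$ if $V_i\ne V_{i+1}$. A revision is

- *unfounded* if $\mathrm{content}(T[i+1])\subseteq V_i$;
- *witnessed* if some $x\in\mathrm{content}(T[i+1])\setminus V_i$ belongs to $V_k$ for all $k>i$;
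- a *finite expansion* if $V_i$ is finite and $V_i\subset V_{i+1}$ (where $V_{i+1}$ may be infinite).

The restriction **Wit** requires every revision to be witnessed. The restriction **AWit** ("almost witnessed") requires that every unwitnessed revision is a finite expansion, and that a witnessed revision lies between any two unwitnessed ones. The restriction $\mathbf{AWit}_n$ additionally allows at most $n$ unwitnessed revisions. Finally, $\mathbf{SemConsv}_\infty$ and $\mathbf{SemConsv}_{\mathrm{Fin}}$ forbid unfounded revisions of infinite and of finite sets, respectively.

An unfounded revision is unwitnessed, and **SemConsv** holds exactly when there is no unfounded revision. The restriction $\mathbf{Wit}=\mathbf{AWit}_0$ is semantically witness-based learning [KSS17], with one witness serving for all later times. Kötzing and Palenta [KP16] introduced an analogous finite/infinite distinction for caution.

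**Lemma 2.** ***AWit** implies **Dec**, **Caut**, **WMon** and $\mathbf{SemConsv}_\infty$.*

*Proof.* The last implication is immediate. For the others, let $i<j$. If none of the steps $i,\ldots,j-1$ is a witnessed revision, then $V_i\subseteq V_{i+1}\subseteq\cdots\subseteq V_j$. Otherwise let $l$ be the first witnessed revision among them. Then $V_i\subseteq V_l$, so its witness lies in $(\mathrm{content}(T[j])\cap V_j)\setminus V_i$.

Both alternatives exclude $V_j\subset V_i$. If $V_i=V_j$ or $\mathrm{content}(T[j])\subseteq V_i$, only the first alternative is possible. This gives **Dec** and **WMon**. □

The converse fails: a learner which enlarges a finite, unrefuted conjecture twice in a row can satisfy all four restrictions of Lemma 2.

## 4 Witnessed Learning from Text

We first show which unfounded revisions cannot be avoided. Afterwards we prove the normal form and derive Figure 1.

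The next theorem says that finite conjectures must sometimes be given up without evidence, even for classes with a monotone learner. The opening move of the proof, coding a stabilising sequence of the opponent into a datum, follows [JKMS16, Theorem 27].

**Theorem 3.** *There are classes $\mathcal L_1,\mathcal L_2,\ldots$ and a total iterative learner $M$ such that, for every $n\ge1$:*

1. *$M$ learns $\mathcal L_n$ monotonically with at most $3n+2$ mind changes;*
2. *every iterative learner for $\mathcal L_n$ makes at least $n$ unfounded revisions of finite sets on some text for a member of $\mathcal L_n$.*

*Proof.* We divide the numbers into *start labels* $4e$, *level labels* $4\langle e,\mathrm{code}(\sigma)\rangle+1$, *end labels* $4\,\mathrm{code}(\sigma)+2$, and *plain* numbers, which are those congruent to $3$ modulo $4$. For a level label $c=4\langle e,\mathrm{code}(\sigma)\rangle+1$, put

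$$E_c=\mathrm{content}(\sigma)\cup\{c\},\qquad A_{c,j}=\{4\langle c,j,i\rangle+3\mid i\in\mathbb N\},\qquad Z_c=\bigcup_j A_{c,j}.$$

The sets $A_{c,j}$ are infinite and pairwise disjoint, and $\max\mathrm{content}(\sigma)<c<\min Z_c$.

Let $N$ be the $e$-th learner in an effective list of all iterative learners. Put $V(\eta)=W_{N^*(\eta)}$, or $V(\eta)=\emptyset$ if $N^*(\eta)$ is undefined.

*The start set.* Begin with the one-entry sequence $\alpha=4e$. Repeatedly search for a plain $x$ with $N^*(\alpha\diamond x){\downarrow}\ne N^*(\alpha)$, and append it to $\alpha$. Let $S_e$ be the set of numbers which ever occur in $\alpha$. This set is r.e. uniformly in $e$.

*The procedure of a level label.* For $c=4\langle e,\mathrm{code}(\sigma)\rangle+1$, the following procedure enumerates sets $X_c,U_c$ with $E_c\subseteq X_c\subseteq U_c\subseteq E_c\cup Z_c$. Inside the procedure, these names denote the finite parts enumerated so far. Simultaneous activities are dovetailed.

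0. Put $E_c$ into $X_c$ and $U_c$. Search for $r$ such that $\rho_0=\sigma\diamond c\diamond\#^r$ satisfies $N^*(\rho_0\diamond\#){\downarrow}=N^*(\rho_0)$. Set $\rho=\rho_0$.
1. Wait until $X_c\subseteq V(\rho_0)$.
2. Choose $j$ with $A_{c,j}\cap U_c=\emptyset$. Enumerate $A_{c,j}$ into $U_c$, element by element, until a sequence $\eta\supseteq\rho_0$ and a number $y$ are found with
$$\mathrm{content}(\eta)\subseteq E_c\cup A_{c,j},\qquad y\in (A_{c,j}\cap V(\eta))\setminus\mathrm{content}(\eta).$$
Then put $\mathrm{content}(\eta)$ into $X_c$ and $U_c$, and let $Q=(E_c\cup Z_c)\setminus\{y\}$.
3. Enumerate $Q$ into $X_c$ and $U_c$ while searching for $\rho'\supseteq\rho$ with content in $Q$ and $N^*(\rho'){\downarrow}\ne N^*(\rho)$. When $\rho'$ is found, go to step 4. If $\mathrm{content}(\eta)\subseteq V(\rho)$ is discovered first, *interrupt* the enumeration and the search, and wait for one of the following events.
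   - The number $y$ appears in $V(\rho)$. Then resume this step, without further interruption.
   - A number outside $U_c$ appears in $V(\rho_0)$. Then put $U_c$ into $X_c$ and halt.
4. Put $\mathrm{content}(\rho')$ into $U_c$, and then put $U_c$ into $X_c$. Replace $\rho$ by $\rho'$ followed by a listing of $X_c$. Go to step 1.

At step 1 we always have $\mathrm{content}(\rho)\subseteq X_c=U_c$. In step 3 we have $X_c\subseteq Q$ unless the procedure halts. There are five outcomes, and to the first four we assign a *target*.

- (A) The procedure halts, or stays in step 0 or step 1. The target is the finite set $X_c=U_c$.
- (B) It stays in step 2. The target is $E_c\cup A_{c,j}$.
- (C) It stays in step 3 and is not permanently interrupted. The target is $X_c=Q$.
- (D) It executes step 4 infinitely often. The target is $X_c=U_c$.
- (E) It is permanently interrupted.

**Claim 4.** *Suppose that $\alpha$ has a final, finite value and that this value is a prefix of $\sigma$. In outcomes (A)–(D), $N$ does not learn the target. In outcome (E), there is $\sigma'\supseteq\sigma\diamond c$ with content in $X_c$ such that $N$ makes an unfounded revision of a finite set between $\sigma\diamond c$ and $\sigma'$.*

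To prove the claim, suppose first that $N$ learns the target.

In (A), every $x\in X_c\setminus E_c$ is plain and $N^*(\alpha\diamond x)$ is defined. Hence $N^*(\alpha\diamond x)=N^*(\alpha)$. Inserting these finitely many numbers directly after $\alpha$ turns $\sigma\diamond c\diamond\#^\infty$ into a text for $X_c$ without affecting later conjectures. So step 0 terminates and $V(\rho_0)=X_c=U_c$. This excludes all three possibilities in (A).

In (B), $N$ conjectures the target on some extension $\eta$ of $\rho_0$ within the target. As $A_{c,j}$ is infinite, the search in step 2 succeeds, a contradiction.

In (C), no $\rho'$ exists, so $V(\rho)=Q$. The interruption therefore occurs. Since $y\notin Q$, the step is never resumed, contrary to (C).

In (D), the union of the sequences $\rho$ is a text for $X_c$ on which $N$ makes infinitely many mind changes, again a contradiction.

Now consider (E). The set $V(\rho_0)$ is finite, because it is contained in the finite set $U_c$. Moreover,

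$$\mathrm{content}(\rho)\subseteq V(\rho_0),\qquad \mathrm{content}(\eta)\subseteq V(\rho),\qquad y\in V(\eta)\setminus V(\rho).$$

Let $\sigma'=\rho$ if $V(\rho)\neq V(\rho_0)$, and $\sigma'=\eta$ otherwise. In both cases $N^*(\sigma')$ is defined, $\mathrm{content}(\sigma')\subseteq X_c\cap V(\rho_0)$, and $V(\sigma')\ne V(\rho_0)$. Thus the first revision after $\rho_0$ along $\sigma'$ is an unfounded revision of $V(\rho_0)$. This proves Claim 4.

*The classes.* We put $\mathcal L_n=\{L_{e,n}\mid e\in\mathbb N\}$, where $L_{e,n}$ is chosen, non-effectively, as follows. If $\alpha$ grows forever, let $L_{e,n}=S_e$; then $N$ diverges on a text for this language. Otherwise let $\sigma_0$ be the final value of $\alpha$. For $i=1,\ldots,n$, consider the procedure of $c_i=4\langle e,\mathrm{code}(\sigma_{i-1})\rangle+1$.

- If its outcome is one of (A)–(D), let $L_{e,n}$ be its target and stop.
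- If its outcome is (E), let $\sigma_i$ be the sequence $\sigma'$ from Claim 4 and continue.

If all $n$ outcomes are (E), let $L_{e,n}=\mathrm{content}(\sigma_n)\cup\{4\,\mathrm{code}(\sigma_n)+2\}$. Only in this last case can $N$ learn $L_{e,n}$, and then it makes $n$ unfounded revisions of finite sets along $\sigma_n$. This proves (2).

*The learner.* The learner $M$ starts in a state which conjectures $\emptyset$. On a label $\ell$ larger than all labels seen before, it enters a state named $\ell$. From a state $c$, where $c$ is a level label, it moves to state $(c,j)$ on a member of $A_{c,j}$. From $(c,j)$ it moves to state $(c,\infty)$ on a member of $Z_c\setminus A_{c,j}$. It ignores all other inputs.

State $4e$ conjectures $S_e$. An end label $\ell=4\,\mathrm{code}(\sigma)+2$ conjectures $\mathrm{content}(\sigma)\cup\{\ell\}$. States $c$ and $(c,\infty)$ conjecture $X_c$. State $(c,j)$ conjectures the uniformly r.e. set

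$$Y_{c,j}=\begin{cases}U_c,&\text{if }X_c\cap A_{c,j}\ne\emptyset;\\ E_c\cup(U_c\cap A_{c,j}),&\text{otherwise.}\end{cases}$$

Let $L=L_{e,n}$. Its labels, in increasing order, are $4e$, the labels $c_i$ used in its definition, and possibly an end label. This gives the mind change bound. We now compute the intersections of the conjectures with $L$.

The conjecture of state $4e$ is $L$ if $\alpha$ grows forever, and $\mathrm{content}(\sigma_0)$ otherwise.

Suppose that $c_i$ has outcome (E). Then

$$L\cap(E_{c_i}\cup Z_{c_i})=\mathrm{content}(\sigma_i)\subseteq X_{c_i}.$$

So a state $(c_i,j)$ is reached only if $A_{c_i,j}$ meets $X_{c_i}$. Hence every conjecture made under the label $c_i$ is $X_{c_i}$ or $U_{c_i}$, and its intersection with $L$ is $\mathrm{content}(\sigma_i)$.

If there is an end label, its conjecture is $L$. It remains to consider a largest label $c$ with an outcome other than (E).

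- In (A) and (D), all conjectures made under $c$ equal $L$.
- In (C), all of them contain $L$, and $M$ ends in state $(c,\infty)$, which conjectures $L$.
- In (B), we have $X_c\cap L=E_c$, and $M$ moves from state $c$ to its final state $(c,j)$, which conjectures $E_c\cup A_{c,j}=L$.

In every case the intersections with $L$ form an increasing chain and the final conjecture is $L$. This proves (1). □

For the positive results we need three lemmas. They go back to [CM08] and [JKMS16], and we prove the versions used here. The first one removes the influence of pauses.

**Lemma 5.** *Let $M_0$ be an iterative learner with hypothesis space $(H^0_q)$. One can effectively find an iterative learner $M$ with $M(q,\#)=q$ for all $q$, and a partial recursive $f$, such that $M$ learns every language learnt by $M_0$, using the hypothesis space*

$$H_q=\begin{cases}H^0_{f(q)},&\text{if }f(q){\downarrow};\\ \emptyset,&\text{otherwise.}\end{cases}$$

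*Totality is preserved, as is any bound on the number of mind changes on the texts for a learnt language.*

*Proof.* Keep the initial conjecture and put $M(q,x)=M_0(M_0(q,x),\#)$ for $x\in\mathbb N$. Let $f(q)$ be the first fixed point reached by iterating $M_0(\cdot,\#)$ from $q$.

Given a text $T$ for a learnt language, form $\widehat T$ by deleting all pauses, placing one pause after each number, and appending $\#^\infty$ if the result is finite. Up to repetitions, the indices output by $M$ on $T$ form a subsequence of those output by $M_0$ on $\widehat T$. So $M$ converges to some $q$, with no more mind changes than $M_0$. If $T$ has infinitely many numerical entries, then $q$ is the limit of $M_0$ on $\widehat T$ and $f(q)=q$. Otherwise $f(q)$ is that limit by the definition of $f$. □

For the following constructions, $M$ is a learner which ignores pauses. Let $H(\sigma)$ be the set it conjectures on $\sigma$, with $H(\sigma)=\emptyset$ if $M^*(\sigma)$ is undefined. Define the uniformly r.e. sets

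$$\begin{aligned}
C(\sigma)&=\{x\in\mathbb N\mid M^*(\sigma\diamond x){\downarrow}=M^*(\sigma)\},\\
B(\sigma)&=\{x\in\mathbb N\mid M^*(\sigma\diamond x){\downarrow}\ne M^*(\sigma)\},\\
I(\sigma)&=\mathrm{content}(\sigma)\cup\bigcup_{\rho\subseteq\sigma}C(\rho).
\end{aligned}$$

Thus $I(\sigma)$ consists of the entries of $\sigma$ and the numbers which $M$ could have overlooked while reading $\sigma$. If $\sigma\subseteq\tau$, then $I(\sigma)\subseteq I(\tau)$.

Fix uniformly computable sets $H_s(\sigma),B_s(\sigma)\subseteq\{0,\ldots,s-1\}$ which increase with $s$ and have unions $H(\sigma)$ and $B(\sigma)$. The next lemma is a form of [JKMS16, Claim 11].

**Lemma 6.** *If $M$ learns $L$, $\mathrm{content}(\tau)\subseteq L\subseteq I(\tau)$, and $L\setminus C(\tau)$ is finite, then $H(\tau)=L$.*

*Proof.* Insert each of the finitely many $x\in L\setminus(C(\tau)\cup\mathrm{content}(\tau))$ into $\tau$ after a prefix $\rho$ with $x\in C(\rho)$. Then append a text for $L\cap C(\tau)$. The result is a text for $L$ on which $M$ converges to $M^*(\tau)$. □

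The *trace* of a text $T$ is given by $\gamma_0=\emptyset$ and

$$\gamma_{n+1}=\begin{cases}\gamma_n\diamond T(n),&\text{if }T(n)\in B(\gamma_n)\setminus\mathrm{content}(\gamma_n);\\ \gamma_n,&\text{if }T(n)\in C(\gamma_n)\cup\mathrm{content}(\gamma_n)\cup\{\#\}.\end{cases}$$

This is a partial recursive update. Whenever $\gamma_n$ is defined, it is simple and $\mathrm{content}(\gamma_n)\subseteq\mathrm{content}(T[n])\subseteq I(\gamma_n)$.

**Lemma 7.** *If $M$ learns $L$, then the trace of each text for $L$ converges to some $\gamma$. The set $L\setminus C(\gamma)$ is finite, $H(\gamma)=L$, and the length of $\gamma$ is the number of mind changes of $M$ on some text for $L$.*

*Proof.* Obtain $T'$ from the given text $T$ by replacing $T(n)$ with a pause whenever $T(n)\in\mathrm{content}(\gamma_n)$. First occurrences are kept, so $T'$ is a text for $L$. By induction, $M^*(T'[n])=M^*(\gamma_n)$, and the trace grows exactly at the mind changes on $T'$. Hence it converges. All later data lie in $C(\gamma)\cup\mathrm{content}(\gamma)$, so Lemma 6 applies. □

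These lemmas already show that "monotonically" cannot be replaced by "strongly monotonically" in Theorem 3. The proof uses the standard device of closing a set under the conjectures made on its elements.

**Theorem 8.** $\mathbf{TxtItSMonEx}\subseteq\mathbf{TxtItWitEx}$.

*Proof.* Let $M$ arise by Lemma 5 from a strongly monotone learner for $\mathcal L$. If $\mathrm{content}(\rho)\subseteq L\in\mathcal L$, then $H(\rho)\subseteq L$, because $H(\rho)$ is empty or is conjectured by the original learner on data from $L$.

For finite $D$, let $\mathrm{cl}(D)$ be the least $S\supseteq D$ such that $\mathrm{content}(\rho)\subseteq S$ implies $H(\rho)\subseteq S$. These sets are uniformly r.e. The new learner stores $\gamma_n$ and conjectures $\mathrm{cl}(\mathrm{content}(\gamma_n))$. On a text for $L\in\mathcal L$ all its conjectures are subsets of $L$, and the final one contains $H(\gamma)=L$.

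Adding an element of $\mathrm{cl}(D)$ to $D$ does not change the closure. Therefore every revision is witnessed by the datum just stored. □

We turn to arbitrary learners. The difficulty is that the target may contain numbers which $M$ overlooked earlier but would react to now. Following [CM08] and [JKMS16], we tolerate such numbers below a bound, cut the conjecture off if a larger one shows up, and use large data as time bounds for detecting the cut. This handles infinite targets.

A finite target supplies no large data, so its conjecture has to be complete in advance. In [JKMS16] this is done by enumerating elements which are certain to be *included* in the relevant later conjectures. We divide the run into phases and ask instead that all continuations from the start of the phase show *the same finite set at the same stage*. If this agreement occurs for unboundedly large sets, then the conjectures involved are equal, and moving between them is no revision. Otherwise the set on which they agree is finite, and it is the only conjecture of the phase which can be left without a witness.

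We first describe the states and the part of the conjecture which handles infinite targets.

**Definition 9.** A state is a quadruple $(\gamma,\sigma,\tau,D)$. It consists of the trace $\gamma$, two prefixes $\sigma\subseteq\tau$ of $\gamma$, and a finite set $D$ of stored data. We call $\sigma$ the *anchor*. Initially all four components are empty. A number $x$ is an *alarm* in this state if

- (a) $x\notin I(\sigma)$, or
- (b) $x>\max D$ and $x\notin C(\tau)$, or
- (c) $x>\max D$ and $H_x(\tau)\cap B_x(\tau)$ contains a number greater than $\max D$.

Pauses leave the state unchanged. On a number $x$, first compute $M^*(\rho\diamond x)$ for all $\rho\subseteq\gamma$, diverging if one of these computations diverges. The results determine the next trace $\gamma'$ and allow us to decide (a)–(c). If $x$ is not an alarm, the next state is $(\gamma',\sigma,\tau,D)$. If $x$ is an alarm, it is

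$$(\gamma',\ \sigma',\ \gamma',\ D\cup\mathrm{content}(\gamma')\cup\{x\}),$$

where $\sigma'=\gamma'$ if (a) holds and $\sigma'=\sigma$ otherwise. A *phase* is a maximal interval of time with a constant anchor.

A stage $s$ is *safe* for $(\sigma,\tau,D)$ if $H_s(\tau)\subseteq I(\sigma)$ and all members of $H_s(\tau)$ greater than $\max D$ lie in $C(\tau)$. Safety is an r.e. condition, so the sets

$$G(\sigma,\tau,D)=D\cup\bigcup\{H_s(\tau)\mid s\text{ is safe for }(\sigma,\tau,D)\}$$

are uniformly r.e.

**Lemma 10.** *Let $(\gamma_n,\sigma_n,\tau_n,D_n)$ be the state after $T[n]$, and let $G_n=G(\sigma_n,\tau_n,D_n)$. As far as the states are defined, (i) and (ii) hold.*

*(i) We have $\mathrm{content}(\tau_n)\subseteq D_n\subseteq\mathrm{content}(T[n])\subseteq I(\sigma_n)$, as well as $D_n\subseteq D_{n+1}$ and $D_n\subseteq G_n\subseteq I(\sigma_n)$. Each alarm of type (a) properly extends the anchor.*

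*(ii) If $T(n)$ is an alarm, then $T(n)\in D_{n+1}\setminus G_n$.*

*(iii) If $M$ learns $L=\mathrm{content}(T)$, then all states are defined, and they converge to a state $(\gamma,\sigma,\tau,D)$ with $L\subseteq I(\sigma)$ and $H(\tau)=L$. If $L$ is infinite, then $G(\sigma,\tau,D)=L$. If $L$ is finite, then $H(\rho)=L$ for all $\rho\supseteq\sigma$ with content in $L$.*

*Proof.* Part (i) follows by induction from $\mathrm{content}(\gamma_n)\subseteq\mathrm{content}(T[n])\subseteq I(\gamma_n)$. In particular, an alarm $T(n)$ of type (a) lies in $I(\gamma_{n+1})\setminus I(\sigma_n)$, so the new anchor $\gamma_{n+1}$ is longer than $\sigma_n$.

For (ii), let $x=T(n)$; the update puts $x$ into $D_{n+1}$. In case (a), $x\notin G_n$ because $G_n\subseteq I(\sigma_n)$. In case (b), $x$ is neither in $D_n$ nor in any $H_s(\tau_n)$ with $s$ safe. In case (c), no $s\ge x$ is safe, so every member of $G_n$ is smaller than $x$.

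For (iii), all computations of $M$ used in the updates concern data from $L$, so they converge. Let $\gamma$ be the limit of the trace. By (i) there are only finitely many alarms of type (a). If there were infinitely many alarms, then eventually $\tau_n=\gamma$, and $\max D_n$ would tend to infinity. But $H(\gamma)=L$ and $L\setminus C(\gamma)$ is finite by Lemma 7. Once $\max D_n$ bounds this finite set, neither (b) nor (c) can hold. So there are finitely many alarms, and the states converge to some $(\gamma,\sigma,\tau,D)$.

By (i), $L\subseteq I(\sigma)\subseteq I(\tau)$. Every datum read after convergence is at most $\max D$ or lies in $C(\tau)$. Hence $L\setminus C(\tau)$ is finite, and Lemma 6 gives $H(\tau)=L$. The assertion for finite $L$ also follows from Lemma 6.

Let $L$ be infinite. If some $w\in L\setminus C(\tau)$ exceeded $\max D$, then $w\in H(\tau)\cap B(\tau)$, and every sufficiently large datum would be an alarm of type (c). Thus no such $w$ exists. All stages are therefore safe, and $G(\sigma,\tau,D)=L$. □

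We can now prove the normal form.

**Theorem 11.** $\mathbf{TxtItEx}=\mathbf{TxtItAWitEx}$. *More precisely, from any iterative learner $M_0$ one can compute an iterative learner $N$ such that:*

1. *$N$ learns every language which $M_0$ learns, and $N$ is total if $M_0$ is;*
2. *$N$ obeys **AWit** on every text, as far as it is defined;*
3. *if $M_0$ learns $L$ with at most $m$ mind changes on every text for $L$, then $N$ makes at most $m$ unwitnessed revisions on every text for $L$.*

*Proof.* Let $M$ be given by Lemma 5. Call a stage $s$ *unanimous* for $\sigma$ if $H_s(\sigma)\subseteq I(\sigma)$ and

$$H_s(\rho)=H_s(\sigma)\quad\text{for all simple }\rho\supseteq\sigma\text{ with }\mathrm{content}(\rho)\subseteq H_s(\sigma).$$

Only finitely many $\rho$ are involved, so this is an r.e. condition. Stage $0$ is always unanimous. Put

$$K(\sigma)=\bigcup\{H_s(\sigma)\mid s\text{ is unanimous for }\sigma\}.$$

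The learner $N$ has the states and updates of Definition 9. In state $(\gamma,\sigma,\tau,D)$ it conjectures

$$P(\sigma,\tau,D)=\begin{cases}G(\sigma,\tau,D)\cup K(\sigma),&\text{if }D\subseteq K(\sigma);\\ G(\sigma,\tau,D),&\text{otherwise.}\end{cases}$$

These sets are uniformly r.e.: enumerate $G(\sigma,\tau,D)$, and add $K(\sigma)$ once $D\subseteq K(\sigma)$ has been verified. In every reachable state, $D\subseteq P(\sigma,\tau,D)\subseteq I(\sigma)$. The conjectured set does not depend on $\gamma$, so revisions occur only at alarms.

**Claim 12.** *Consider a reachable state with $D\subseteq K(\sigma)$, and abbreviate its sets by $G$, $K$ and $P$. Then $K\subseteq H(\tau)$. If $K$ is infinite or $K\not\subseteq G$, then $P=K$.*

To see this, let $S$ be the set of unanimous stages $s$ with $D\subseteq H_s(\sigma)$. Since $D$ is finite and the sets $H_s(\sigma)$ increase, $S$ is nonempty and $K=\bigcup_{s\in S}H_s(\sigma)$. The sequence $\tau$ is simple, extends $\sigma$, and has its content in $D$. Unanimity therefore gives

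$$K=\bigcup_{s\in S}H_s(\tau)\subseteq H(\tau).$$

If $K$ is infinite, then $S$ is unbounded, so $K=H(\tau)$ and $G\subseteq D\cup H(\tau)=K$. If there is some $x\in K\setminus G$, choose $s\in S$ with $x\in H_s(\tau)$. Every safe stage is smaller than $s$, so $G\subseteq D\cup H_s(\tau)\subseteq K$. In both cases $P=K$, which proves Claim 12.

We verify (1). Totality is clear from the update rule. Let $M$ learn $L$, and let $(\gamma,\sigma,\tau,D)$ be the final state on a text for $L$, as in Lemma 10(iii). Since $D\subseteq L=H(\tau)$, Claim 12 gives $P\subseteq L$. If $L$ is infinite, then $G=L$, and so $P=L$.

If $L$ is finite, then each of the finitely many simple $\rho\supseteq\sigma$ with content in $L$, including $\sigma$ itself, satisfies $H(\rho)=L$. For large $s$, all of them satisfy $H_s(\rho)=L\subseteq I(\sigma)$. Such an $s$ is unanimous. Hence $K=L\supseteq D$, and again $P=L$.

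Now fix any text $T$, use the notation of Lemma 10, and write $P_n$ for the conjecture after $T[n]$.

**Claim 13.** *Every change of phase is a witnessed revision. Each phase contains at most one unwitnessed revision, and such a revision is a finite expansion. A phase whose anchor satisfies $I(\sigma)=C(\sigma)$ contains none.*

An alarm $T(n)$ of type (a) lies outside $I(\sigma_n)\supseteq P_n$ and belongs to all later sets $D_k\subseteq P_k$. This proves the first assertion.

Let step $n$ be an unwitnessed revision. It lies within a phase, say with anchor $\sigma$; write $K=K(\sigma)$. The members of $D_{n+1}$ have been observed and belong to all later conjectures. As none of them is a witness, $D_{n+1}\subseteq P_n$. By Lemma 10(ii), the alarm $T(n)$ lies in $P_n\setminus G_n$. Hence $D_n\subseteq K$ and $K\not\subseteq G_n$, and Claim 12 gives $P_n=K$.

It follows that $D_{n+1}\subseteq K$, and so $P_{n+1}\supseteq K$. If $K$ were infinite, Claim 12 would give $P_{n+1}=K$, and step $n$ would not be a revision. We have shown that

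$$K\text{ is finite and }D_{n+1}\subseteq K=P_n\subset P_{n+1}.\tag{$*$}$$

Suppose that $n'>n$ is another unwitnessed revision in the same phase. Let $l$ be the first step after $n$ at which an alarm is read. Then $l\le n'$ and $P_l=P_{n+1}$. By $(*)$ for $n'$,

$$D_l\cup\{T(l)\}\subseteq D_{n'+1}\subseteq K.$$

As $T(l)\notin G_l$, Claim 12 gives $P_l=K$. This contradicts $(*)$ for $n$.

Finally, suppose that $I(\sigma)=C(\sigma)$. The trace equals $\sigma$ at the start of the phase and does not grow during it. So $\tau=\sigma$ throughout, and every unanimous stage is safe. Thus $P_n=G_n$ throughout the phase, and every revision in it is witnessed by its alarm. This proves Claim 13.

Claim 13 yields (2). For (3), note that the first phase has no unwitnessed revision, because $I(\emptyset)=C(\emptyset)$. Each further phase lengthens the anchor, which is a prefix of the final trace. By Lemmas 5 and 7, that trace has length at most $m$. □

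Lemma 2, Theorem 11 and Theorem 3 give the following corollary. Its first part contains [JKMS16, Theorem 10], and its second part shows that infinite conjectures cannot be exchanged for finite ones.

**Corollary 14.** *We have* $\mathbf{TxtItEx}=\mathbf{TxtItDecCautWMonSemConsv}_\infty\mathbf{Ex}$, *whereas* $\mathbf{TxtItSemConsv}_{\mathrm{Fin}}\mathbf{Ex}\subset\mathbf{TxtItEx}$.

The two constructions also determine the exact number of exceptions needed for the classes of Theorem 3.

**Corollary 15.** *For $n\ge1$, the class $\mathcal L_n$ belongs to $\mathbf{TxtItAWit}_n\mathbf{Ex}$, but it has no iterative learner which always makes fewer than $n$ unfounded revisions. Consequently,*

$$\mathbf{TxtItAWit}_0\mathbf{Ex}\subset\mathbf{TxtItAWit}_1\mathbf{Ex}\subset\cdots\subset\bigcup_n\mathbf{TxtItAWit}_n\mathbf{Ex}\subset\mathbf{TxtItEx}.$$

*Proof.* The learner $M$ of Theorem 3 ignores pauses, so the construction of Theorem 11 applies to it directly. Here $I(\sigma)$ consists of all plain numbers and all labels not exceeding some label in $\sigma$. Hence a new phase is opened exactly by a label larger than all earlier labels.

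In the first phase, and in phases opened by start or end labels, $I(\sigma)=C(\sigma)$. A member of $\mathcal L_n$ contains at most $n$ level labels, so Claim 13 bounds the number of unwitnessed revisions by $n$. The lower bound is Theorem 3(2). The class $\bigcup_n\mathcal L_n$, which $M$ learns, gives the last separation. □

The remaining relations in Figure 1 follow by combining our results with two known separations.

**Corollary 16.** ***TxtItSemConsvEx** properly contains **TxtItConsvEx** and **TxtItSMonEx**, is incomparable with **TxtItMonEx**, and is properly contained in **TxtItEx**.*

*Proof.* The inclusions are immediate or follow from Theorem 8. By [JKMS16, Theorem 27], some class in **TxtItSemConsvEx** is not in **TxtItConsvEx**. By [JKMS16, Theorem 3], some class in **TxtItConsvEx** has no monotone learner, and hence no strongly monotone one. Finally, $\mathcal L_1\in\mathbf{TxtItMonEx}\setminus\mathbf{TxtItSemConsvEx}$. □

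## 5 Infinite Languages and Special Hypothesis Spaces

A class of finite languages can be learnt with witnesses by conjecturing the data seen so far. The next result shows that exceptions are needed only when finite and infinite languages occur together.

**Theorem 17.** *Every class of infinite languages in **TxtItEx** belongs to **TxtItWitEx**.*

*Proof.* Apply Lemma 5, use the states of Definition 9, and conjecture $G(\sigma,\tau,D)$. This learner succeeds by Lemma 10(iii). By Lemma 10(i) and (ii), each of its revisions is witnessed by the alarm which causes it. □

Exceptions can also be avoided if differences between the original hypotheses can be detected effectively. This covers every uniformly recursive hypothesis space, and thus the usual setting for learning indexed families. The new learner uses r.e. indices.

**Theorem 18.** *Suppose that $\mathcal L$ is iteratively learnable with a hypothesis space $(H^0_q)$ for which $\{\langle p,q\rangle\mid H^0_p\ne H^0_q\}$ is r.e. Then $\mathcal L\in\mathbf{TxtItWitEx}$.*

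*Proof.* Take $M$ and $f$ from Lemma 5, and put $J(\sigma)=H(\sigma)\cap I(\sigma)$. Call $\sigma$ *rejected* if there is a simple $\rho\supseteq\sigma$ with content in $J(\sigma)$ such that $f(M^*(\sigma))$ and $f(M^*(\rho))$ are defined and $H(\rho)\ne H(\sigma)$. By assumption this is an r.e. property. Let $t(\sigma)$ be the stage at which it is verified, or $\infty$ if it fails.

If $t(\sigma)=\infty$, then every simple $\rho\supseteq\sigma$ with content in $J(\sigma)$ satisfies

$$H(\rho)=H(\sigma)\quad\text{or}\quad H(\rho)=\emptyset.\tag{$**$}$$

This also holds when $f(M^*(\sigma))$ is undefined, since then $J(\sigma)=\emptyset$ and $\rho=\sigma=\emptyset$.

Add to Definition 9 a fourth type of alarm, treated like (b) and (c):

- (d) $\max D<t(\sigma)\le x$.

This condition is decidable and holds at most once per phase. Hence the proof of Lemma 10 still gives (i) and (iii), and it gives (ii) for alarms of types (a)–(c). The new learner conjectures

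$$P'(\sigma,\tau,D)=\begin{cases}
I(\sigma)\cap\{0,\ldots,t(\sigma)-1\},&\text{if }\max D<t(\sigma)<\infty\quad\text{(Case 1)};\\
J(\sigma),&\text{if }t(\sigma)=\infty\text{ and }D\subseteq J(\sigma)\quad\text{(Case 2)};\\
G(\sigma,\tau,D),&\text{otherwise}\quad\text{(Case 3)}.
\end{cases}$$

The following uniform procedure enumerates this set for every reachable state. If $t(\sigma)\le\max D$, enumerate $G=G(\sigma,\tau,D)$. Otherwise, let $G'$ be the r.e. set which is $G\cup J(\sigma)$ if $D\subseteq J(\sigma)$, and $G$ if not. Enumerate those members of $G'$ which are smaller than $t(\sigma)$. If $t(\sigma)$ turns out to be finite, also enumerate all members of $I(\sigma)$ below $t(\sigma)$. This is correct because $G'\subseteq I(\sigma)$ and, in Case 2, $G\subseteq J(\sigma)$ by $(**)$.

Consider the final state on a text for $L\in\mathcal L$. If $L$ is finite, Lemma 10(iii) shows that $J(\sigma)=L$ and that $\sigma$ is not rejected. So Case 2 applies and is correct. If $L$ is infinite, Case 1 is impossible, since a large datum would cause an alarm of type (d). In Case 2, $(**)$ gives $H(\sigma)=H(\tau)=L\subseteq I(\sigma)$, so $J(\sigma)=L$. In Case 3 the conjecture is $G=L$.

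Suppose finally that step $n$ is an unwitnessed revision. Every conjecture satisfies $D\subseteq P'\subseteq I(\sigma)$. As in Claim 13, $T(n)$ is an alarm and $D_{n+1}\subseteq P'_n$, and the anchor does not change.

If Case 1 or Case 2 applies at time $n$, the inclusion $D_{n+1}\subseteq P'_n$ shows that the same case applies at time $n+1$. The conjectured set is then unchanged, a contradiction. In Case 3, the alarm cannot be of type (d). So $T(n)\in D_{n+1}\setminus G_n=D_{n+1}\setminus P'_n$, again a contradiction. □

## 6 Syntactic Updates

Our learners may change their index while keeping the conjectured set. Case and Kötzing [CK10] showed that iterative learners need this freedom in general, and Jain, Lange and Zilles [JLZ07] studied conservative iterative learning of indexed families. To delimit Section 5, we record that the freedom is needed even under the assumptions of Theorems 17 and 18 together.

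**Proposition 19.** *Some class of infinite languages is iteratively learnable with a uniformly recursive hypothesis space, but is not in **TxtItSNUShEx**, and hence not in **TxtItConsvEx**.*

*Proof.* Let $Y$ be the set of even numbers, and let $F_0,F_1,\ldots$ list its finite subsets canonically. Put $R_{d,k}=\{2\langle d,j,i\rangle+1\mid j\le k,\ i\in\mathbb N\}$. The class consists of $Y$ and all the sets

$$L_{d,k}=F_d\cup\{2k\}\cup R_{d,k},\qquad L_d=Y\cup\bigcup_kR_{d,k}.$$

A learner conjectures $Y$ until an odd number reveals $d$. From then on it conjectures $L_{d,j}$ for the largest $j$ such that some number $2\langle d,j,i\rangle+1$ has occurred. It also stores the next even number outside $F_d$ which it sees. If another, different even number outside $F_d$ follows, it switches to $L_d$ for good. This switch occurs on every text for $L_d$ and on no text for $L_{d,k}$. So the learner succeeds, and its conjectures are uniformly recursive.

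Suppose that $N$ is an iterative **SNUSh**-learner for the class. By the locking sequence lemma [BB75], there is $\sigma$ with content in $Y$ such that $N^*(\sigma\diamond x)=N^*(\sigma)$ for all $x\in Y$. Let $F_d=\mathrm{content}(\sigma)$.

Starting with $\sigma_{-1}=\sigma$, extend $\sigma_{k-1}$ by members of $R_{d,k}$, including all those below $k$, to a sequence $\sigma_k$ on which $N$ conjectures $L_{d,k}$. This is possible: appending a listing of $R_{d,k}$ to $\sigma_{k-1}$ and inserting $2k$ after $\sigma$ gives a text for $L_{d,k}$, and the insertion does not affect $N$.

As $\sigma_k\diamond 2k$ extends to a text for $L_{d,k}$, the restriction **SNUSh** gives $N^*(\sigma_k\diamond2k)=N^*(\sigma_k)$. In the union of the $\sigma_k$, insert $2k$ after $\sigma_k$ for every $k$. The result is a text for $L_d$ on which $N$ conjectures each of the distinct languages $L_{d,k}$. Thus $N$ does not learn $L_d$. □

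## 7 Conclusion

Iterative learners can justify every semantic change by a lasting witness, except for isolated expansions of finite conjectures. This strengthens the decisive, cautious and weakly monotone normal form of [JKMS16]. Unfounded revisions of finite conjectures are unavoidable, and no constant bounds their number. They disappear for classes of infinite languages and for classes learnable with uniformly recursive hypotheses.

Two questions remain. For classes learnable with $m\ge2$ mind changes, the worst-case number of unavoidable unfounded revisions lies between $\lfloor(m-2)/3\rfloor$ and $m$, and we do not know its exact value. We also leave open whether **TxtItWitEx** equals **TxtItSemConsvEx**.
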